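\documentclass[12pt, a4paper]{amsart}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{natbib}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\IE}{I_{\mathrm{E}}}
\newcommand{\IS}{I_{\mathrm{S}}}
\newcommand{\ID}{I_{\mathrm{D}}}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Convergence of Designs with Late-Onset Toxicities]{Convergence of Interval-Based Dose-Finding Designs with Late-Onset Toxicities: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When toxicities are late-onset, a dose-finding trial must often assign a dose before earlier patients have been fully assessed. Zhou and Ji proved that interval-based, curve-free time-to-event (TITE) designs nevertheless converge almost surely to the target dose. We give a shorter proof. Whatever weights the pending patients receive, the log-likelihood at a frequently used dose has a small slope near the true toxicity probability and a large curvature everywhere. One application of Taylor's formula then shows that only finitely many decisions are incorrect. After the last of them, the allocation moves to the target dose and stays there. The proof covers both estimate-based and posterior-based decisions, with general priors and nuisance parameters. Its only probabilistic input is the strong law of large numbers.
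\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A phase I oncology trial searches a short list of doses for one whose probability of dose-limiting toxicity (DLT) is near a target rate. Patients arrive in cohorts, and the dose of each cohort is chosen from the data collected so far. With late-onset toxicities, some of these data are still pending when the next cohort arrives. Waiting for them lengthens the trial, so it is attractive to act on partial follow-up. One then wants to know that the design still finds the right dose in the long run.

Interval-based designs compare the toxicity of the current dose with an interval around the target. They include the cumulative cohort design (CCD, \citealp{ivanova}), the Bayesian optimal interval design (BOIN, \citealp{liu}), the mTPI-2 design \citep{guo} and the keyboard design \citep{yan}. Their time-to-event (TITE) extensions, such as TITE-BOIN \citep{yuan} and TITE-keyboard \citep{lin}, give partial weight to pending patients, an idea due to \citet{cheung}.

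For complete data, \citet{oron} proved that designs driven by the observed DLT rate converge almost surely, and \citet{pan} treated the keyboard design. \citet{lin} gave the corresponding result for TITE-keyboard, whose approximate likelihood yields a beta posterior. \citet{zhou}, who report that this last argument is heuristic, proved convergence for the whole class of interval-based, curve-free TITE designs (their Theorem 5.1). They allow the exact likelihood, nuisance parameters and general priors. Theirs is the only proof at this level of generality that we know of.

In this article, we reprove their theorem from one finite-sample inequality for the likelihood. The tools are classical. Concavity is a familiar route to the asymptotics of estimators \citep{hjort} and posteriors \citep{miller, brunel}. Bounding a posterior through a small neighborhood of the truth goes back at least to \citet{schwartz}, and \citet{zhou} do so too. Our expression for the score is an instance of the missing-data identity behind the EM algorithm \citep{dempster}. No theorem from these works is assumed.

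Section \ref{sec:review} describes the designs. Section \ref{sec:property} states the inequality and the convergence theorem, and compares the new proof with the existing one. Section \ref{sec:discussion} concludes. The proofs are in Appendix \ref{app:proof}. Appendix \ref{app:boundary} deals with toxicity probabilities equal to 0 or 1 and with some variants of the designs.

\section{Review of Interval-Based TITE Designs}
\label{sec:review}

\subsection{Setup}

We work in the framework of \citet{zhou}. There are $J$ doses, with true DLT probabilities $p_{01} \leq \cdots \leq p_{0J}$. Patient $i$ receives dose $Z_i$, and $Y_i$ indicates a DLT within a window of length $W$. Given $Z_i = z$ and the doses and outcomes of all earlier patients, $Y_i = 1$ with probability $p_{0z}$. Enrollment continues indefinitely in finite, nonempty cohorts, and no dose is ever excluded.

At a decision time, let $N_z$ be the number of patients treated at dose $z$. Of these, $n_z$ have had a DLT, $m_z$ have finished follow-up without one, and $r_z$ are pending. We measure the distance between these data and the truth by
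\begin{align*}
\Delta_z = \left| \frac{n_z}{N_z} - p_{0z} \right| + \frac{r_z}{N_z}.
\end{align*}
The subscript $z$ is dropped when one dose is under discussion.

\subsection{Survival Likelihood}

Let $p$ be the toxicity parameter of the current dose. Let $\theta$ collect all other parameters, namely those of the other doses and those of the working model for the time to DLT. Given the history $\HH$, the survival likelihood has the form
\begin{align}
L(p, \theta) = c(\theta) \, p^{n} (1 - p)^{m} \prod_{i = 1}^{r} (1 - \rho_i p),
\label{eq:likelihood}
\end{align}
where $c(\theta) \geq 0$ gathers the factors free of $p$. The weight $\rho_i = \rho_i(\theta) \in [0, 1]$ is the modeled probability that a DLT of the $i$th pending patient, if there is to be one, would have appeared by now. The working model need not be correct.

\subsection{Decision Rules}

For a target rate $p^*$ and margins $\epsilon_1, \epsilon_2 > 0$, the regions
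\begin{align*}
\IE = [0, p^* - \epsilon_1), \quad \IS = [p^* - \epsilon_1, p^* + \epsilon_2], \quad \ID = (p^* + \epsilon_2, 1]
\end{align*}
call for escalating by one level, staying, and de-escalating by one level. A move off the list of doses is replaced by staying. An interval-based, curve-free TITE design selects a region in one of two ways.

\begin{description}
\item[Estimate-Based Rules] The design selects the region containing an estimate $\hat{p}$. This is either the maximum likelihood estimate (MLE) under \eqref{eq:likelihood} or, as in TITE-BOIN, the DLT rate after each pending outcome is imputed by a number in $[0, 1]$.

\item[Posterior-Based Rules] The three regions are divided into $K$ fixed sub-intervals in total. The design selects the region containing a sub-interval of largest posterior probability $\pi(\, \cdot \mid \HH)$. Because the design is curve-free, $p$ has its own prior $\pi_0$ and is a priori independent of $\theta$. Plugging in an estimate of $\theta$ is also allowed, and amounts to a data-dependent point-mass prior on $\theta$.
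\end{description}

The rule in use is taken to be well defined: the maximized likelihood, or the normalizing constant of the posterior, is positive and finite. Ties may be broken arbitrarily. We call a decision \emph{correct} if the selected region contains the true DLT probability of the current dose.

\section{Design Properties}
\label{sec:property}

\subsection{A Finite-Sample Likelihood Bound}

The following lemma holds for every data set with $N \geq 1$.

\begin{lemma}[likelihood bound]
\label{lem:bound}
(1) If $c(\theta) > 0$, every maximizer of $L(\cdot, \theta)$ lies in $[n/N, (n + r)/N]$.
(2) For all $\theta$, $p \in [0, 1]$ and $q \in (0, 1)$, we have $L(p, \theta) \leq e^{N h(p, q, \Delta)} L(q, \theta)$, where
\begin{align*}
h(p, q, \Delta) = \frac{(p - q)(p_0 - q) + \Delta}{q (1 - q)} - \frac{(1 - \Delta)(p - q)^2}{2}.
\end{align*}
\end{lemma}

The proof is in Appendix \ref{app:proof}. The bound is useful because $h$ involves neither $\theta$ nor the weights, and $h(p, p_0, 0) = -(p - p_0)^2 / 2$.

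\subsection{Large-Sample Convergence}

We use the two conditions of \citet{zhou}. The second concerns posterior-based rules only.
\begin{enumerate}
\item[(C1)] Almost surely, $r_z / N_z \to 0$ at every dose with $N_z \to \infty$.
\item[(C2)] The prior of each $p_z$ gives positive mass to every neighborhood of $p_{0z}$. If $p_{0z} = 1$, mass at the point 1 itself is not counted.
\end{enumerate}

\begin{thm}[convergence]
\label{thm:convergence}
Assume (C1) and (C2). Suppose that exactly one dose $d^*$ has its true DLT probability in $\IS$, and that this probability is not an endpoint of $\IS$. Then, with probability one, an interval-based, curve-free TITE design assigns $d^*$ to all but finitely many patients.
\end{thm}

\begin{remark}
The last sentence of (C2) is our addition. The proof in \citet{zhou} assumes $0 < p_{0z} < 1$, in which case the sentence is vacuous. When $p_{0z} = 1$, the theorem is false without it; see Appendix \ref{app:example}.
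\end{remark}

The same proof yields the companion results of \citet{oron} and \citet{zhou} in the following form.

\begin{corollary}
\label{cor:convergence}
Assume (C1) and (C2), and suppose no $p_{0z}$ is an endpoint of $\IS$. Almost surely, (1) if some doses have $p_{0z} \in \IS$, the allocation settles on one of them; and (2) if $p_{0z} \in \IE$ and $p_{0, z+1} \in \ID$, the cohorts eventually alternate between $z$ and $z + 1$.
\end{corollary}

Both results are proved in Appendix \ref{app:proof}.

\subsection{Comparison with the Existing Proof}

Table \ref{tbl:compare} lists the steps that change. The main saving is that we never approximate the log-likelihood by its limit. Its first two derivatives are explicit, and they already contain what is needed. \citet{zhou} compute these derivatives for other purposes, namely finding the MLE and proving coherence, but their convergence proof does not use them. Our final step is a direct form of the argument of \citet{oron}.

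\begin{table}[h]
\caption{Steps in the two proofs. Both also use the strong law and an integration against the prior.}
\label{tbl:compare}
\small
\begin{tabular}{p{0.19\textwidth} p{0.45\textwidth} p{0.25\textwidth}}
\hline \hline
Step & \citet{zhou}, Appendix C.1 & Present proof \\ \hline
Pending outcomes & Upper and lower envelopes for the log-likelihood ratio & One bounded term in the score \\[1mm]
Likelihood away from $p_0$ & Monotonicity analysis of both envelopes and of their Kullback--Leibler limit, then error bounds at four points & Taylor's formula \\[1mm]
MLE & Contradiction with the preceding bounds & Sign of the score \\[1mm]
Allocation & Three cases for the set of recurrent doses, with a contradiction at each end of this set & The last incorrect decision \\
\hline \hline
\end{tabular}
\end{table}

\section{Concluding Remarks}
\label{sec:discussion}

The proof uses two facts about a pending patient. In the score, the patient counts as a fraction of a DLT, and to the curvature the patient makes a nonnegative contribution. Both facts hold for any weight in $[0, 1]$, which explains why the time-to-DLT model has no bearing on convergence. The theorem says nothing about the sample sizes used in practice, where that model may matter. It also does not cover dose-exclusion rules, which can remove $d^*$ after an unlucky start.

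\appendix

\section{Proofs of the Design Properties}
\label{app:proof}

\begin{proof}[Proof of Lemma \ref{lem:bound}]
We may assume $c(\theta) > 0$. Let $\ell = \log L(\cdot, \theta)$. For $q \in (0, 1)$, differentiating \eqref{eq:likelihood} gives
\begin{align}
\begin{split}
\ell'(q) &= \frac{n + s - N q}{q (1 - q)}, \quad \text{where } s = \sum_{i = 1}^r \frac{(1 - \rho_i) q}{1 - \rho_i q} \in [0, r], \\
-\ell''(q) &= \frac{n}{q^2} + \frac{m}{(1 - q)^2} + \sum_{i = 1}^r \frac{\rho_i^2}{(1 - \rho_i q)^2} \geq n + m.
\end{split}
\label{eq:derivatives}
\end{align}
Thus $\ell' > 0$ below $n/N$ and $\ell' < 0$ above $(n + r)/N$, which proves (1). For $p \in (0, 1)$, Taylor's formula gives
\begin{align*}
\ell(p) - \ell(q) \leq \frac{(p - q)(n + s - N q)}{q (1 - q)} - \frac{(n + m)(p - q)^2}{2}.
\end{align*}
Since $|n + s - N p_0| \leq N \Delta$ and $n + m \geq N (1 - \Delta)$, the right side is at most $N h(p, q, \Delta)$. This proves (2), the cases $p = 0, 1$ following by continuity.
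\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convergence}]
(1) \emph{The data.} Let $\bar{Y}_z$ be the mean of the outcomes, observed or pending, of the $N_z$ patients at dose $z$. By the strong law,\footnote{Adaptive assignment does not affect the strong law, as \citet{oron} observed. Let $k_i$ count the patients $j \leq i$ with $Z_j = Z_i$. The partial sums of $\sum_i \mathbf{1}(Z_i = z)(Y_i - p_{0z}) / k_i$ form a martingale with second moments at most $\sum_k k^{-2}$. The series therefore converges almost surely, and Kronecker's lemma gives the claim.} $\bar{Y}_z \to p_{0z}$ almost surely on $\{N_z \to \infty\}$. Also $\Delta_z \leq |\bar{Y}_z - p_{0z}| + 2 r_z / N_z$. By (C1), we may therefore fix a sample path on which $\Delta_z \to 0$ at every dose used infinitely often.

(2) \emph{The decisions at such a dose are eventually correct.} Since $p_0$ is not an endpoint of $\IS$, there is $\varepsilon \in (0, 1)$ such that $\C = \{ p \in [0, 1] : |p - p_0| < \varepsilon \}$ lies within one region.

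For an estimate-based rule, $\hat{p} \in [n/N, (n + r)/N]$, by Lemma \ref{lem:bound}(1) for the MLE and by definition for imputation. Hence $|\hat{p} - p_0| \leq \Delta$, and eventually $\hat{p} \in \C$.

For a posterior-based rule, suppose $0 < p_0 < 1$; the values 0 and 1 are covered in Appendix \ref{app:endpoints}. As $(q, \Delta) \to (p_0, 0)$, we have $h(p, q, \Delta) \to -(p - p_0)^2 / 2$ uniformly in $p \in [0, 1]$. By Lemma \ref{lem:bound}(2), there is a fixed neighborhood $U$ of $p_0$ such that, eventually,
\begin{align}
L(p, \theta) \leq e^{-N \varepsilon^2 / 4} L(q, \theta) \quad \text{for all $p \notin \C$, $q \in U$ and $\theta$}.
\label{eq:ratio}
\end{align}
Integrate over $p \notin \C$ and $q \in U$ against $\pi_0$, and over $\theta$ against its prior. Dividing by the normalizing constant of the posterior gives
\begin{align}
\pi(p \notin \C \mid \HH) \, \pi_0(U) \leq e^{-N \varepsilon^2 / 4} \, \pi(p \in U \mid \HH).
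\label{eq:posterior}
\end{align}
By (C2), $\pi_0(U) > 0$, so $\pi(p \notin \C \mid \HH) \to 0$. The selected sub-interval has posterior probability at least $1/K$. It therefore eventually meets $\C$, and the decision is correct.

(3) \emph{The allocation.} Each dose accounts for finitely many incorrect decisions, either by (2) or because it is used finitely often. So from some time on every decision is correct. By monotonicity of the $p_{0z}$, a correct decision escalates below $d^*$, de-escalates above $d^*$ and stays at $d^*$. The allocation thus reaches $d^*$ within $J - 1$ further decisions and never leaves.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:convergence}]
Steps (1) and (2) apply unchanged, so eventually every decision is correct. From then on the allocation moves up when $p_{0z} \in \IE$, moves down when $p_{0z} \in \ID$, and stays otherwise. Both claims follow by monotonicity.
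\end{proof}

\section{Boundary Cases and Design Variants}
\label{app:boundary}

\subsection{Toxicity Probabilities Equal to 0 or 1}
\label{app:endpoints}

It suffices to find a set $U$ with $\pi_0(U) > 0$ for which \eqref{eq:ratio} eventually holds.

If $p_0 = 0$, then almost surely $n = 0$ throughout the trial, so $\ell' \leq -m$. Take $U = [0, \varepsilon / 2)$. For $p \geq \varepsilon$ and $q \in U$, we get $L(p, \theta) \leq e^{-m \varepsilon / 2} L(q, \theta)$. Since eventually $m \geq N / 2$, this implies \eqref{eq:ratio}.

If $p_0 = 1$, (C2) provides a point $q_0 \in (1 - \varepsilon / 4, 1)$ in the support of $\pi_0$. For $p \leq 1 - \varepsilon$, we have $h(p, q_0, 0) \leq -(p - q_0)^2 / 2 \leq -9 \varepsilon^2 / 32 < -\varepsilon^2 / 4$. A small neighborhood of $q_0$ then serves as $U$.

\subsection{An Isolated Prior Atom at 1}
\label{app:example}

The last sentence of (C2) cannot be dropped. Take $J = 2$, $(p_{01}, p_{02}) = (0.3, 1)$ and $\IS = [0.25, 0.35]$, with sub-intervals cut at $0.05, 0.15, \ldots, 0.95$. Give $p_1$ a uniform prior, and give $p_2$ mass $1/2$ at each of $0.3$ and $1$. Let the working distribution of DLT times be uniform on $(0, W/2]$, and let all DLTs actually occur in $(W/2, W]$. Enroll one patient every $W/2$ days, starting at dose 1.

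Then (C1) holds, and at each decision the latest patient is pending with weight 1. At the first decision, $p_1$ has posterior density $2(1 - p_1)$. The most probable sub-interval is $[0.05, 0.15)$, so the design escalates. At every later decision the likelihood vanishes at $p_2 = 1$, so the posterior is concentrated at $p_2 = 0.3$. The design stays at dose 2 forever, although $d^* = 1$.

\subsection{Design Variants}

\subsubsection*{TITE-i3}
This design of \citet{zhou} departs from the MLE rule only when $\hat{p} \in \ID$ and $\hat{p} - 1/N \in \IE$. That is impossible once $N \geq 1 / (\epsilon_1 + \epsilon_2)$, so the proof is unaffected.

\subsubsection*{Approximate likelihood}
\citet{lin} replace $1 - \rho_i p$ by $(1 - p)^{\rho_i}$. The formula for $\ell'$ in \eqref{eq:derivatives} then holds with $s = \sum_i (1 - \rho_i) q \in [0, r]$, and still $-\ell'' \geq n + m$. The rest of the proof is the same.

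\subsubsection*{Keys that do not cover $[0, 1]$}
TITE-keyboard uses a uniform prior and ignores the leftover sub-intervals at the two ends of $[0, 1]$. Suppose its $K$ keys span $[a, b]$, with at least one key on each side of $\IS$. Let $q_0$ be the point of $[a, b]$ nearest to $p_0$. It lies in the same region as $p_0$ and is not an endpoint of $\IS$, so we may center $\C$ at $q_0$.

If $q_0 = p_0$, we already have \eqref{eq:ratio}. Otherwise $0 < q_0 < 1$, and every $p \in [a, b]$ satisfies $(p - q_0)(p_0 - q_0) \leq 0$, so that $h(p, q_0, 0) \leq -(p - q_0)^2 / 2$. This gives \eqref{eq:ratio} for $p \in [a, b] \setminus \C$, with $U$ a neighborhood of $q_0$. In either case, replace $U$ by $U \cap [a, b]$, which has positive prior mass. The integration leading to \eqref{eq:posterior} now shows that $\pi(p \notin \C \mid p \in [a, b], \HH) \to 0$. The most probable key therefore eventually meets $\C$, and Step (3) applies.

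\end{document}
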